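# Pinelis' inequality without symmetry: chi-square tail bounds for regularized Hotelling's $T_n^2$ statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

For symmetric observations, Pinelis bounded the tail of Hotelling's statistic by an absolute constant times the chi-square tail. We prove an inequality of the same form for every centered distribution with finite variance, when the sample covariance is penalized by twice the true covariance. It holds for all sample sizes, dimensions and thresholds. The threshold is not inflated and there is no remainder term. For every other multiple of the covariance, the corresponding inequality is false.

*Keywords:* Chi-square tail, high dimension, Hotelling statistic, missing factor, penalized covariance, self-normalization

## 1. Introduction

When a mean is tested in a dimension $q$ comparable to the sample size $n$, or at a very small level, the central limit theorem does not justify chi-square critical values. For symmetric distributions, an inequality of Pinelis (1994) [14] justifies them up to a constant factor in the level. Bertail, Gautherat and Harari-Kermadec (2008) [2] looked for such bounds without symmetry. Issouani, Bertail and Gautherat (2024) [8] continued this program in high dimension by penalizing the sample covariance. We show that one value of the penalty, and only one, restores Pinelis' inequality for all distributions with finite variance.

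Let $Z,Z_1,\dots,Z_n$ be i.i.d. centered random vectors in $\mathbb R^q$. Following [8], write
$$S^2=\mathbb E(ZZ'),\qquad \bar Z_n=\frac1n\sum_{i=1}^nZ_i,\qquad S_n^2=\frac1n\sum_{i=1}^nZ_iZ_i'.$$
Hotelling's statistic is $T_n^2=n\bar Z_n'S_n^{-2}\bar Z_n$, and its penalized version is
$$T_n^2(\rho,1)=n\bar Z_n'(S_n^2+\rho I_q)^{-1}\bar Z_n .$$
For invertible $S^2$ and $\rho>0$, we study the oracle statistic
$$R_n(\rho)=(1+\rho)\,n\bar Z_n'(S_n^2+\rho S^2)^{-1}\bar Z_n .$$
It equals $(1+\rho)T_n^2(\rho,1)$ when $S^2=I_q$. For fixed $q$, it converges in law to $\chi^2(q)$ for every $\rho$. We denote the density and the survival function of this law by $f_q$ and $\bar F_q$.

Section 2 recalls the known bounds, states the main inequality and shows that it determines the penalty. Section 3 treats penalties chosen from the data. The proofs are in the appendix.

## 2. Oracle chi-square bounds for regularized Hotelling's $T_n^2$

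### 2.1. Known bounds

If $Z$ is symmetric, Pinelis [14] proved that
$$\mathbb P(T_n^2\ge t)\le \frac{2e^3}{9}\,\bar F_q(t),\qquad t>0. \tag{1}$$
This is stronger than a Chernoff bound. Indeed, up to absolute constants, for $t\ge q+\sqrt q$,
$$\bar F_q(t)\asymp\frac{\sqrt q}{t-q}\,e^{-I(t)},\qquad I(t)=\frac12\Big(t-q-q\log\frac tq\Big). \tag{2}$$
The Chernoff bound gives only $e^{-I(t)}$, even for an exact $\chi^2(q)$ variable. The prefactor in (2) is a "missing factor" in the sense of Talagrand (1995) [17].

Without symmetry, (1) fails. A centered real variable equal to $-1$ with probability close to one gives $T_n^2=n$ with high probability. The results available for general distributions are of three kinds.

*Symmetrization.* The papers [2, 8] extend a lemma of Panchenko (2003) [13]. This leads to the normalization $S_n^2+S^2$ and loses at least a factor 2 in the threshold. The bound of [2] also has a remainder involving the kurtosis. The non-symmetric bounds of [8] concern thresholds above $2n$, whereas $T_n^2(\rho,1)\le n$ always holds.

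*Mixtures.* The matrix $V=n(\frac13S_n^2+\frac23S^2)$ appears in an exponential inequality of Delyon (2009) [5]. By the method of mixtures (de la Peña, Klass and Lai (2009) [4]; Chugg and Ramdas (2026) [3]), for a fixed positive definite $V_0$,
$$n^2\bar Z_n'(V+V_0)^{-1}\bar Z_n\le\log\det(I_q+V_0^{-1}V)+2x$$
with probability at least $1-e^{-x}$. This bound is of Chernoff type, and its threshold is random.

*Limit theorems.* Liu and Shao (2013) [12] and Liu, Shao, Shi and Xu (2026) [11] prove that $\mathbb P(T_n^2\ge t)/\bar F_q(t)\to1$ in a moderate deviation range, for fixed $q$ and more than two moments. When $q$ is proportional to $n$, Li, Pan and Zhou (2026) [10] show that skewness can invalidate the normal-theory calibration, even for independent coordinates with finite variance.

In a different direction, Ramdas and Martinez-Taboada (2026) [15] build Gaussian-efficient confidence sets from betting procedures.

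### 2.2. A chi-square bound for non-symmetric distributions

Put
$$R_n=R_n(2)=n\bar Z_n'\Big(\tfrac13S_n^2+\tfrac23S^2\Big)^{-1}\bar Z_n .$$

**Theorem 1.** *There are absolute constants $C,c>0$ such that, for all $n,q\ge1$, every centered $Z$ with finite invertible covariance, and all $t>0$,*
$$\mathbb P(R_n\ge t)\le C\,\bar F_q(t)\,\exp\Big(-c\,\frac{(t-q)_+^2}{n}\Big)\le C\,\bar F_q(t). \tag{3}$$

**Remarks.** By the central limit theorem, no bound independent of $n$ can be smaller than $\bar F_q(t)$. Theorem 1 therefore determines the worst-case tail of $R_n$, over all sample sizes and distributions, up to an absolute constant. Since $R_n\le3n$, the bound is informative for $q<3n$, which includes cases where $S_n^2$ is singular.

The statistic is computable whenever the null hypothesis determines $S^2$. An example is Rao's score test of a simple hypothesis. If the information matrix is replaced by one third of the empirical outer product of the scores plus two thirds of the Fisher information, then (3) holds in every model with a centered, square-integrable, nondegenerate score.

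We have not computed $C$, and we do not know whether Pinelis' constant $2e^3/9$ suffices in the last bound of (3).

### 2.3. The optimal penalty

**Theorem 2.** *(i) Let $\rho\ne2$ and $q\ge1$. There is a bounded centered $Z$ such that*
$$\sup_{n,t}\ \mathbb P(R_n(\rho)\ge t)/\bar F_q(t)=\infty .$$
*(ii) Let $0<\rho<2$. There are $\delta>0$, an integer $K$, and centered distributions on $\mathbb R^q$ such that, with $n=Kq$,*
$$\mathbb P\big(R_n(\rho)\ge(1+\delta)q\big)\to1\qquad\text{as }q\to\infty.$$

Two separate obstructions thus lead to $\rho=2$. It is the only penalty that cancels the effect of skewness on large deviations. Below it, the statistic can exceed $q$ by a fixed proportion in high dimension.

## 3. Inequality with an estimated penalty

As in [8], suppose that the eigenvalues of $S^2$ are at most a known constant $K_3>0$.

**Corollary 1.** *Let $\hat\rho\ge2K_3$ be any function of the data. Then, for all $n,q\ge1$ and $t>0$,*
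$$\mathbb P\big(3\,T_n^2(\hat\rho,1)\ge t\big)\le C\,\bar F_q(t).$$

Indeed $\hat\rho I_q\succeq2S^2$, so $3T_n^2(\hat\rho,1)\le R_n$. If $S^2$ is singular, one works on its range. No concentration of $\hat\rho$ is needed, so the estimated penalty of [8] may be used after truncating it from below at $2K_3$.

Suppose now that the observations are $X_i=\mu+Z_i$, with centered sample covariance $\hat S_n^2=S_n^2-\bar Z_n\bar Z_n'$. Let $t_\alpha$ solve $C\bar F_q(t_\alpha)=\alpha$, and assume $t_\alpha<3n$. By the Sherman–Morrison formula, the ellipsoid
$$\Big\{\mu:\ (\bar X_n-\mu)'(\hat S_n^2+\hat\rho I_q)^{-1}(\bar X_n-\mu)\le\frac{t_\alpha}{3n-t_\alpha}\Big\}$$
has coverage at least $1-\alpha$.

## 4. Appendix

We first replace the sample by independent, infinitely divisible weights with densities (Section 4.1). We then bound the exponential moments and the high moments of the resulting statistic (Sections 4.2 and 4.3). An entropy inequality and an integration by parts turn these moment bounds into a tail bound with the correct prefactor (Section 4.4).

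The letters $C,c$ denote positive absolute constants that may change from line to line. Put
$$m(x)=\min(x^2,x^4),\qquad \Omega(t)=\exp\big(-c\min\{(t-q)^2/n,\ t-q\}\big)\quad(t>q).$$
By Stirling's formula,
$$f_q(s)\asymp\sqrt q\,s^{-1}e^{-I(s)},\qquad s>0. \tag{4}$$
We have $R_n\le3n$, because $R_n/3\le\sup_\theta\sum_i\{1-(1-\theta'Z_i)^2\}$. Since $\bar F_q(q)\ge c$, we may assume $q\le3n$ when proving Theorem 1.

### 4.1. Reduction to independent weights

Approximate $Z$ by its conditional expectations on finite $\sigma$-fields. By Fatou's lemma and the continuity of the bound in $t$, we may assume that $Z$ takes finitely many values. By linear invariance we may also assume $S^2=I_q$.

Let $v_j$ be the nonzero values of $Z$, with probabilities $\pi_j$. Put $z_j=v_j/(3\sqrt n)$ and $a_j=9n\pi_j$. Then
$$\sum_ja_jz_j=0,\qquad\sum_ja_jz_jz_j'=I_q,\qquad A:=\sum_ja_j\le9n. \tag{5}$$
For positive weights $\tau=(\tau_j)$, define $U=\sum\tau_jz_j$, $M=\sum\tau_jz_jz_j'$ and
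$$T(\tau)=U'M^{-1}U=\max_{\theta\in\mathbb R^q}\sum_j\tau_j\{1-(1-\theta'z_j)^2\}.$$
The function $T$ is convex, and $T\le\sum\tau_j$. With $\hat x_j=z_j'M^{-1}U$,
$$T=\sum_j\tau_j\hat x_j^2,\qquad\partial_jT=1-(1-\hat x_j)^2,\qquad\partial_j\partial_lT=2(1-\hat x_j)(1-\hat x_l)\,z_j'M^{-1}z_l. \tag{6}$$
Fix all weights except $y=\tau_j$, and maximize first with $v=1-\theta'z_j$ fixed. The other terms then contribute a concave quadratic polynomial in $v$. Maximizing over $v$ gives
$$T=\alpha_0+y+\frac{\alpha_1}{\alpha_2+y},\qquad\alpha_1,\alpha_2\ge0. \tag{7}$$

We now choose random weights. Let $\gamma_{3/2}$ be the gamma law with shape $3/2$ and scale 1. For small $\varepsilon>0$, put
$$\varpi=\varepsilon\gamma_{3/2}+\varepsilon\delta_{9/2}+(1-2\varepsilon)\delta_3,\qquad\Lambda(\kappa)=\kappa+\int\frac{e^{\kappa w}-1-\kappa w}{w^2}\,\varpi(dw)\quad(\kappa<1).$$
The law $\varpi$ has mean 3. The function $\Lambda$ is the cumulant function of a subordinator with Lévy measure $\Pi(dw)=w^{-2}\varpi(dw)$. Its drift $1-\int w^{-1}\varpi(dw)$ is at least $1/2$ when $\varepsilon$ is small.

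Write $\Lambda_0$ for the case $\varepsilon=0$. With $v=3y$,
$$y-\Lambda_0(y-y^2/2)=\tfrac19\big(1+v+v^2/3-e^{v-v^2/6}\big).$$
This is positive for $v\ne0$, which is Delyon's inequality [5]. Indeed, the derivative of $\log(1+v+v^2/3)-v+v^2/6$ is $v^3/(9+9v+3v^2)$. The displayed difference has order $v^4$ at zero and $v^2$ at infinity, so it is at least $c\,m(y)$.

Since $\varpi$ and $\delta_3$ have the same mass and mean, $|\Lambda-\Lambda_0|(\kappa)\le C\varepsilon\min(\kappa^4,|\kappa|)$ for $\kappa\le3/4$. We can therefore fix absolute constants $\varepsilon,c_0>0$ such that
$$\Lambda(y-y^2/2)\le y-3c_0\,m(y),\qquad y\in\mathbb R. \tag{8}$$
From now on, unless stated otherwise, the $\tau_j$ are independent with $\log\mathbb Ee^{\kappa\tau_j}=a_j\Lambda(\kappa)$, and $T=T(\tau)$. Because of the drift, $M\succeq I_q/2$.

**Lemma 1.** *For $\psi(y)=(y-t_0)_+^5$ with $t_0\in\mathbb R$, we have $\mathbb E\psi\big((1-n^{-1/2})R_n\big)\le C\,\mathbb E\psi(T)$.*

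**Proof.** Extend the sample to an infinite sequence, and put
$$\tau_j^{(k)}=3\,\#\{i\le k:Z_i=v_j\}+\tfrac23a_j.$$
Then $T(\tau^{(n)})=R_n$. For $n\le k\le n+\sqrt n$, the conditional mean of $\tau^{(k)}$ given $Z_1,\dots,Z_n$ is $\tau^{(n)}+\frac{k-n}{3n}a$. The added term leaves $U$ unchanged and adds $\frac{k-n}{3n}I_q$ to $M\succeq\frac23I_q$. Jensen's inequality gives
$$\mathbb E\psi(T(\tau^{(k)}))\ge\mathbb E\psi\big((1-n^{-1/2})R_n\big).$$
Let $N$ be an independent Poisson variable with mean $n$. Then $\mathbb P(n\le N\le n+\sqrt n)\ge c$, and the $\tau_j^{(N)}$ are independent with cumulant functions $a_j\Lambda_0$.

It remains to replace $\Lambda_0$ by $\Lambda$, one coordinate at a time. As in Eaton (1970) [7] and Pinelis [14], we use a nonnegative fourth derivative. Let $f(y)=\psi(T)$ with $T$ as in (7), and put $b=\alpha_2+y$. Then
$$f^{(4)}=\psi^{(4)}T'^4+3\psi''T''^2+\frac{12\alpha_1}{b^5}\Big(\psi'''(bT')^2-2\psi''\,bT'+2\psi'\Big)\ge0,$$
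because $\psi''^2\le2\psi'\psi'''$.

Let $Y,Y^0$ be independent subordinators with cumulant functions $\Lambda,\Lambda_0$, and put $V_s=Y_s+Y^0_{a_j-s}$. We have $V_s\ge a_j/2$, and on this range $f$ and its derivatives grow polynomially. Hence
$$\frac d{ds}\mathbb Ef(V_s)=\mathbb E\int\!\!\int_0^1(1-u)f''(V_s+uw)\,du\ (\varpi-\delta_3)(dw)\ge0$$
by the convexity of $f''$. Integrating over $s\in[0,a_j]$ finishes the proof. □

The determinant of $M$ is affine in each $\tau_j$. By independence,
$$\mathbb E\big[\det M\ e^{\sum\kappa_j\tau_j}\big]=e^{\sum a_j\Lambda(\kappa_j)}\det\Big(\sum_ja_j\Lambda'(\kappa_j)z_jz_j'\Big). \tag{9}$$
This identity holds for any positive $a_j$ and any subordinator.

### 4.2. Exponential moments

**Lemma 2.** *For $0\le\lambda<1$,*
$$\mathbb Ee^{\lambda T/2}\le(1-\lambda)^{-q/2}\min\big\{1,\ 2e^{-c\lambda q^2/n}\big\}.$$

The proof compares with inverse Gaussian weights, for which $(\tau_j-a_j)^2/\tau_j$ is exactly $\chi^2(1)$ (Shuster (1968) [16]). The case $\lambda=0$ of (10) below is a normalization identity of the kind used for the hyperbolic sigma model [6].

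**Proof.** By (7), $e^{\lambda T/2}$ is, as a function of $y=\tau_j$, a positive mixture of exponentials $e^{\kappa y}$ with $\kappa\le\lambda/2$. To see this, expand it in powers of $(\alpha_2+y)^{-1}$. By (8), $\Lambda(\kappa)\le1-\sqrt{1-2\kappa}$ for $\kappa\le1/2$. So the expectation can only increase when the weights are replaced, one at a time, by inverse Gaussian variables with cumulant functions $a_j(1-\sqrt{1-2\kappa})$. Call the resulting expectation $J(\lambda)$.

Put $k=\sqrt\lambda$ and $\sigma=\sqrt{1-\lambda}$. Gaussian integration gives
$$e^{\lambda T/2}=\frac{\det M}{(2\pi)^q}\iint_{\mathbb R^q\times\mathbb R^q}e^{k\theta'U-\theta'M\theta/2-\eta'M\eta/2}\,d\theta\,d\eta.$$
Write $x_j=\theta'z_j$, $y_j=\eta'z_j$ and $r_j=\{(x_j-k)^2+\sigma^2+y_j^2\}^{1/2}$. The exponent equals $\sum\tau_j(1-r_j^2)/2$. By (9),
$$J(\lambda)=\frac1{(2\pi)^q}\iint e^{-H}\det\Big(\sum_j\frac{a_j}{r_j}z_jz_j'\Big)d\theta\,d\eta,\qquad H=\sum_ja_j(r_j-1). \tag{10}$$
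Define
$$u_j=\operatorname{arsinh}\frac{x_j-k}{\sqrt{\sigma^2+y_j^2}}+\operatorname{artanh}k,\qquad\omega_j=\sigma\sqrt{\sigma^2+y_j^2},\qquad Y=\sum_ja_ju_jz_j.$$
Since $\partial u_j/\partial x_j=1/r_j$, the matrix in (10) is the Jacobian matrix of $\theta\mapsto Y$. It is positive definite, so this map is injective.

The addition formulas give $\omega_j\cosh u_j=r_j-1+kx_j+\sigma^2$ and $\omega_j\sinh u_j=x_j+k(r_j-1)$. By (5),
$$\sum_ja_j\omega_j\cosh u_j=H+\sigma^2A,\qquad\sum_ja_j\omega_j\sinh u_j=kH. \tag{11}$$
Introduce the nonnegative function
$$H_\sigma(Y,\eta)=\min\Big\{\sum_ja_j(\omega_j\cosh w_j-\sigma^2):\ \sum_ja_jw_jz_j=Y\Big\}.$$
By (5), $w_j=u_j+s$ is admissible for every real $s$. Minimizing over $s$ with (11) yields
$$H_\sigma+\sigma^2A\le\{(H+\sigma^2A)^2-\lambda H^2\}^{1/2}.$$
Therefore
$$H\ge H_\sigma+\frac{\lambda H^2}{2(H+A)}\ge H_\sigma+\frac{\lambda H_\sigma^2}{2(H_\sigma+A)}. \tag{12}$$

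We next compute the volumes of the level sets of $H_\sigma$. The minimizer defining $H_1$ exists. It is characterized by the Lagrange condition $\omega_j\sinh w_j=\theta'z_j$ for some $\theta$, which is exactly the definition of $u_j$ when $\lambda=0$. In that case $\theta\mapsto Y$ is thus onto, and $H=H_1$.

Apply (10) with $\lambda=0$ and with $sa_j$ in place of $a_j$. Its left side is 1, so
$$(2\pi)^{-q}\iint e^{-sH_1}\,dY\,d\eta=s^{-q},\qquad s>0.$$
Moreover $H_\sigma(Y,\eta)=\sigma^2H_1(Y,\eta/\sigma)$. The image of $(2\pi)^{-q}dY\,d\eta$ under $H_\sigma$ is consequently $\sigma^{-q}h^{q-1}dh/\Gamma(q)$.

Change variables in (10) and use (12). With $G$ a gamma variable of shape $q$ and scale 1,
$$J(\lambda)\le\sigma^{-q}\,\mathbb E\exp\Big(-\frac{\lambda G^2}{2(G+9n)}\Big).$$
The lemma follows from $\mathbb P(G\le q/4)\le e^{-q/2}$ and $q\le3n$. □

### 4.3. High moments

In Sections 4.3 and 4.4, for a threshold $t>q$, we put
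$$\lambda=1-q/t,\qquad p=(t-q)/2=\lambda t/2,\qquad\text{so that }e^{-p}(1-\lambda)^{-q/2}=e^{-I(t)}.$$
When $t/q$ is large, powers of $T$ gain a factor $\sqrt{q/t}$ over exponentials.

**Lemma 3.** *There is an absolute constant $C_0\ge8$ such that, for $t\ge C_0q$,*
$$\mathbb E(T/t)^p\le C\sqrt{q/t}\ e^{-I(t)}\,\Omega(t).$$

We use the spherical Brascamp–Lieb inequality of Barthe, Cordero-Erausquin and Maurey (2006) [1]. Let unit vectors $e_j$ and weights $\ell_j>0$ satisfy $\sum\ell_je_je_j'=I_q$, and let $u$ be uniform on the unit sphere. Then, for nonnegative functions $g_j$,
$$\mathbb E\prod_jg_j(u'e_j)^{\ell_j/2}\le\prod_j\big(\mathbb Eg_j(u'e_j)\big)^{\ell_j/2}.$$
For $q\le2$ this is Hölder's inequality.

**Proof.** *Step 1: a fixed direction.* For $\gamma$ close to 1, let
$$D_\gamma(x)=\Lambda(\gamma x-x^2/2)-\gamma x-(\gamma^2-1)x^2/2.$$
We have $\Lambda'(0)=\Lambda''(0)=1$ and $\Lambda'''(0)=3$, and $\Lambda'$ is bounded on $(-\infty,3/4]$. The derivative
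$$\partial_\gamma D_\gamma(x)=x\{\Lambda'(\gamma x-x^2/2)-1-\gamma x\}$$
is therefore $\frac12(3\gamma^2-1)x^3+O(x^4)$ for $|x|\le1$, and $O(x^2)$ for $|x|>1$. With (8), for $|\gamma-1|\le c$, we obtain
$$D_\gamma(x)\le c_\gamma x^3\mathbf 1_{|x|\le1}-2c_0m(x),\qquad|c_\gamma|\le C|\gamma-1|,$$
$$\Lambda'(\gamma x-x^2/2)-1\le\gamma x\mathbf 1_{|x|\le1}+C_1\min(x^2,1).$$
Put $\ell_j=a_j|z_j|^2$, so that $\sum\ell_j=q$, and
$$W_j(x)=\frac2{|z_j|^2}\big\{c_\gamma x^3\mathbf 1_{|x|\le1}-c_0m(x)\big\}+\gamma x\mathbf 1_{|x|\le1}+C_1\min(x^2,1).$$
Let $|\theta|=r$ and $x_j=\theta'z_j$. The Cauchy–Schwarz inequality, (9), (5) and the bound $\log\det B\le\operatorname{tr}(B-I_q)$ give
$$\mathbb E\big[\sqrt{\det M}\,e^{\gamma\theta'U-\theta'M\theta/2}\big]\le e^{(\gamma^2-1)r^2/2+\Psi_\gamma(\theta)}, \tag{13}$$
where
$$\Psi_\gamma(\theta)=\tfrac12\sum_j\ell_jW_j(x_j)-c_0\sum_ja_jm(x_j).$$
Completing a square shows that
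$$W_j(x)\le C+C(\gamma-1)^2x^2/|z_j|^2,\qquad\Psi_\gamma(\theta)\le Cq+C(\gamma-1)^2r^2. \tag{14}$$

*Step 2: spherical averages.* We claim that there is an absolute $\eta\in(0,1)$ such that, if $q/r^2\le\eta^2$ and $(\gamma-1)^2r^2/q\le\eta^2$, then
$$\mathbb Ee^{\Psi_\gamma(ru)}\le\exp\big(-c\min\{r^4/n,\ r^2\}\big). \tag{15}$$
Split $\sum a_jx_j^2=r^2$ according to whether $|x_j|\le1$. The Cauchy–Schwarz inequality and $A\le9n$ give $\sum a_jm(x_j)\ge c\min\{r^4/n,r^2\}$. By the spherical inequality, it suffices to prove $\mathbb Ee^W\le1$ for each $W=W_j(ru'z_j)$.

Put $d=q/r^2$, $B=|z_j|/d$ and $y=\sqrt q\,u'z_j/|z_j|$. Then
$$x=ru'z_j=\sqrt d\,By,\qquad\mu:=m(x)/|z_j|^2=\min(B^2y^4,\ y^2/d).$$
The variable $y$ is symmetric, and its even moments are at most those of $N(0,1)$. Also $\mathbb P(|y|\le s)\le Cs$, uniformly in $q$. The cubic term of $W$ is at most $C\eta|y|\sqrt\mu$ in absolute value, and (14) gives $W\le C+C\eta^2y^2$.

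Suppose first that $B\le B_0\le1$. The odd terms have mean zero, so $\mathbb EW\le-cB^2+C\eta^2B^2$. Moreover $|W|\le C(\eta B+B^2)(1+y^4)$. From $e^W\le1+W+W^2e^{W_+}$ we get
$$\mathbb Ee^W\le1-cB^2+C(\eta^2B^2+B^4).$$
This is at most 1 if $B_0$ and $\eta$ are small. Fix such a $B_0$.

Suppose next that $B>B_0$, so that $\mu\ge B_0^2m(y)$. On $\{|y|>\sqrt\eta\}$ we have $\min(|x|,1)=\sqrt{\mu d}/|y|\le\sqrt{\eta\mu}$. Hence $W\le C\eta(1+y^2)-c_0\mu$ on this event. It follows that
$$\mathbb Ee^W\le C\sqrt\eta+\mathbb Ee^{-c_0B_0^2m(y)}\le C\sqrt\eta+1-c,$$
which is at most 1 for small $\eta$. This proves (15).

*Step 3: radial integration.* For a standard normal variable $N$,
$$T^p\,\mathbb E|N|^{2p}=2(2\pi)^{-q/2}\sqrt{\det M}\int(\theta'U)_+^{2p}e^{-\theta'M\theta/2}d\theta,\qquad\mathbb E|N|^{2p}\ge c(2p/e)^p.$$
Use $y_+^{2p}\le(2p/e\gamma)^{2p}e^{\gamma y}$ with $\gamma^2=\lambda e^{-s}$, where $s=s(r)$ is small and has the sign of $r^2-t$. By (13) and $e^{-s}\le1-s+s^2$,
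$$\mathbb E(T/t)^p\le Ce^{-I(t)}\,\mathbb E_\theta\exp\Big(-\frac\lambda2|s|\,|r^2-t|+\frac{s^2r^2}2+\Psi_\gamma(\theta)\Big), \tag{16}$$
where $\theta\sim N(0,(t/q)I_q)$ and $r=|\theta|$. Note that $|\gamma-1|\le C(q/t+|s|)$.

For $r^2\notin[t/2,2t]$, take $|s|=s_0$. By (14), the exponent in (16) is at most
$$\max(r^2,t)\,(-s_0/8+Cs_0^2+C/C_0).$$
This is at most $-ct$ if we fix $s_0$ small and then take $C_0$ large.

For $r^2\in[t/2,2t]$, take $|s|=(C_0t)^{-1/2}$. If $C_0$ is large enough, (15) applies. By (4), the density of $r^2$ is at most $C\sqrt q/t$ on this interval. This range therefore contributes at most
$$C\,\Omega(t)\frac{\sqrt q}t\int e^{-c|v-t|/\sqrt t}dv\le C\sqrt{q/t}\ \Omega(t)$$
to the expectation in (16). The contribution $e^{-ct}$ of the first range satisfies the same bound. □

### 4.4. From moments to tails

Let $\xi_j$ be the sum of the jumps of $\tau_j$ that come from the absolutely continuous part of $\Pi$. With $b_j=2\varepsilon a_j$, these jumps have intensity $b_j\pi^{-1/2}w^{-3/2}e^{-w}$. Thus $\xi_j$ is independent of $\tau_j-\xi_j$, and its density is proportional to $\xi^{-3/2}e^{-\xi-b_j^2/\xi}$.

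Put $F=\lambda T/2$ and $F_j=\partial_jF\le\lambda/2$. Notice that $T\ge t$ if and only if $F\ge p$. Define
$$\beta(y)=\frac y{\sqrt{1+y^2}},\qquad h_j=\frac{\xi_j^2}{b_j^2+\xi_j+\xi_j^2},\qquad X_j=\beta(h_jF_j),$$
$$\Delta=\sum_j\xi_jF_jX_j\asymp\sum_j\xi_j\min(h_jF_j^2,|F_j|),\qquad g=e^{-4(p-F)_+}.$$
The quantity $\Delta$ is a truncated squared gradient of $F$. By (6), $\Delta\le CT$. The next lemma bounds the probability of $\{T\ge t\}$ by the size of this gradient near the boundary of the event.

**Lemma 4.** *For $t>q$,*
$$I(t)\,\mathbb P(T\ge t)\le C\,\mathbb E[g\Delta;\,T<t]+4e^{-I(t)/4}\,\mathbb Ee^{F-p}.$$

**Proof.** We estimate $\operatorname{Ent}g=\mathbb E(g\log g)-\mathbb Eg\log\mathbb Eg$ from both sides. By Lemma 2, $\mathbb Eg\le\mathbb Ee^{F-p}\le e^{-I(t)}$. Distinguishing whether $-\log g\le I(t)/2$, we find
$$-g\log g\le\tfrac12I(t)g+2e^{-I(t)/4}e^{F-p}.$$
Hence
$$\operatorname{Ent}g\ge\tfrac12I(t)\,\mathbb P(T\ge t)-2e^{-I(t)/4}\,\mathbb Ee^{F-p}.$$
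It remains to show that $\operatorname{Ent}g\le C\,\mathbb E[g\Delta;T<t]$.

Let $u=u_j(w)$ be the increment of $\log g$ when $w$ is added to $\tau_j$. Wu's logarithmic Sobolev inequality for positive functionals of a Poisson process [18] states that
$$\operatorname{Ent}g\le\sum_ja_j\,\mathbb E\Big[g\int(ue^u-e^u+1)\,\Pi(dw)\Big].$$
Put $\varphi(u)=\int_0^ue^v\beta(v)dv$. Comparing the behavior at $0$ and $\pm\infty$, and using $u\le2w$, we have
$$ue^u-e^u+1\le C(1+w)\varphi(u),\qquad e^u\beta(u)^2\le C\varphi(u).$$

Let $\bar w=\min(w,1)$ and $\varrho(w)=(1+w)w^{-3/2}e^{-w}$. Each of the measures $(1+v)\Pi(dv)$ and $\varrho(v)dv$ gives $[w,\infty)$ a mass at most $C\bar w\varrho(w)$. Since $u(0)=0$, Fubini's theorem bounds the integral of $\varphi(u)$ against either measure by $CJ$, where
$$J=\int_0^\infty e^u|\beta(u)|\,\bar w|u'|\,\varrho\,dw .$$
This integral is finite, because $e^u$ and $u'$ are bounded for fixed $\tau$. Let
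$$Q=\int_0^\infty e^u\min(\bar w^2u'^2,\ \bar w|u'|)\,\varrho\,dw.$$
Split $J$ according to whether $\bar w|u'|\ge1$, and apply the Cauchy–Schwarz inequality to the second part. This gives $J\le Q+C\sqrt{QJ}$, and so $J\le CQ$.

Almost everywhere, $u'(w)$ is the value of $4F_j\mathbf 1_{T<t}$ at the shifted weights. The Mecke formula [9] now yields
$$\operatorname{Ent}g\le C\sum_j\mathbb E\Big[g\mathbf 1_{T<t}\sum_w\min\big(w^2F_j^2,\ wF_j^2,\ w|F_j|\big)\Big],$$
where the inner sum runs over the jumps of $\xi_j$. These satisfy $\sum w=\xi_j$ and $\sum w^2\le\xi_j^2$. The Mecke formula and the substitution $v=w\xi_j/(\xi_j-w)$ also give
$$\mathbb E\Big[\sum_ww^2\,\Big|\,\xi_j\Big]=\frac{b_j}{\sqrt\pi}\int_0^\infty\frac{\xi_j\sqrt v}{\xi_j+v}\,e^{-b_j^2v/\xi_j^2}\,dv\le\frac{\xi_j^3}{2b_j^2}.$$
Since $\min(\xi_j,\xi_j^2,\xi_j^3/b_j^2)\le3\xi_jh_j$, the conditional expectation of the inner sum is at most $3\xi_j\min(h_jF_j^2,|F_j|)$. Summing over $j$ completes the proof. □

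The gradient term is controlled by integration by parts.

**Lemma 5.** *Let $\phi=e^{L(F)}$, where $L(y)=y-p$, or $L(y)=p\log((y+\iota)/p)$ with $\iota>0$. There is a random variable $\delta$ such that, for every Lipschitz and piecewise $C^1$ function $k$,*
$$\mathbb E[\phi\,k'(F)\Delta]=\mathbb E[\phi\,k(F)\delta], \tag{17}$$
*and*
$$\mathbb E[\phi\delta^2]\le\mathbb E\big[\phi\{4\lambda^2q+(25+L'(F))\Delta-L''(F)\Delta^2\}\big]<\infty. \tag{18}$$

**Proof.** Condition on all the $\tau_j-\xi_j$, and use the coordinates $s_j=\log\xi_j$. The density of $s$, multiplied by $\phi$, is proportional to $e^{-V}$, with
$$V=\sum_j\big(s_j/2+\xi_j+b_j^2/\xi_j\big)-L(F).$$
Regard $X=(X_j)$ as a vector field, and put $\delta=X\cdot\nabla V-\operatorname{div}X$. Since $X\cdot\nabla F=\Delta$, integration by parts gives (17). It also gives the standard identity
$$\mathbb E[\phi\delta^2]=\mathbb E\big[\phi\{\operatorname{tr}((DX)^2)+\nabla^2V(X,X)\}\big].$$
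These integrations are justified as follows. We have $M\succeq I_q/2$, so all derivatives involved grow polynomially in $\tau_j$ and $1/\xi_j$. In addition, $\phi$ is at most a constant multiple of $e^{\sum\tau_j/2}$.

We use $h_j\le\min(1,\xi_j)$ and $|y\beta'(y)|\le|\beta(y)|\le\min(1,|y|)$. They imply
$$X_j^2\le\xi_jF_jX_j,\qquad(\xi_j+b_j^2/\xi_j)X_j^2\le\xi_jF_jX_j .$$
The convexity of $F$ in $\tau$ gives $\nabla^2F(X,X)\ge\sum\xi_jF_jX_j^2\ge-\Delta$. Thus
$$\nabla^2V(X,X)\le(1+L')\Delta-L''\Delta^2.$$

Put $D_j=h_j\beta'(h_jF_j)\in(0,1]$. The entries of $DX$ are $D_j\xi_l\,\partial_j\partial_lF+e_j\mathbf 1_{j=l}$. Here $|e_j|\le2|X_j|$, because $0\le\partial h_j/\partial s_j\le2h_j$. After a diagonal conjugation, $DX$ becomes $B+\operatorname{diag}(e_j)$, where by (6)
$$B_{jl}=\lambda\sqrt{D_jD_l}\,(1-\hat x_j)(1-\hat x_l)P_{jl},\qquad P_{jl}=\sqrt{\xi_j\xi_l}\,z_j'M^{-1}z_l .$$
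We have $0\preceq P\preceq I$ and $\operatorname{tr}P\le q$. Moreover,
$$d_j:=\lambda D_j(1-\hat x_j)^2=D_j(\lambda-2F_j)\le\lambda+2|X_j|.$$
Consequently
$$\operatorname{tr}B^2=\sum_{j,l}d_jd_lP_{jl}^2\le\sum_jd_j^2P_{jj}\le2\lambda^2q+8\Delta .$$
Finally $\operatorname{tr}((DX)^2)\le2\operatorname{tr}B^2+2\sum e_j^2\le4\lambda^2q+24\Delta$, which proves (18). □

**Lemma 6.** *For $t\ge q+\sqrt q$,*
$$\mathbb P(T\ge t)\le C\,\frac{\sqrt q}{t-q}\,e^{-I(t)}\,\Omega(t).$$

**Proof.** Apply (17) with $k(F)=\sqrt g\le1$. By the Cauchy–Schwarz inequality,
$$2\,\mathbb E[\phi\sqrt g\,\Delta;\,T<t]\le\big(\mathbb E\phi\ \mathbb E[\phi\delta^2]\big)^{1/2}. \tag{19}$$
Write $E=e^{-I(t)}\Omega(t)$.

*Case $t\le C_0q$.* Here $I(t)\asymp\lambda^2q\asymp(t-q)^2/q$, and these quantities are bounded below by a positive constant. Take $\phi=e^{F-p}$.

Let $h=1/(2C_0\sqrt q)$, so that $2h\le\min(\lambda,1-\lambda)$. The function $l\mapsto-\frac q2\log(1-l)-lt/2$ attains its minimum $-I(t)$ at $l=\lambda$. Its second derivative is at most $Cq$ on $[\lambda-h,\lambda+h]$. Lemma 2 therefore gives $\mathbb Ee^{l(T-t)/2}\le CE$ on this interval. Using $l=\lambda$ and $l=\lambda\pm h$, we obtain
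$$\mathbb E\phi\le CE,\qquad\mathbb E[\phi(F-p)^2]\le C\lambda^2qE .$$
By (17) with $k(F)=F-p$,
$$\mathbb E[\phi\Delta]\le C\big(\lambda^2qE\ \mathbb E[\phi\delta^2]\big)^{1/2}.$$
Inserting this in (18) gives $\mathbb E[\phi\delta^2]\le C\lambda^2qE$. On $\{T<t\}$ we have $g\le\phi\sqrt g$, so (19) yields $\mathbb E[g\Delta;T<t]\le C\lambda\sqrt q\,E$. Lemma 4 then gives $\mathbb P(T\ge t)\le CE/(\lambda\sqrt q)$, as required.

*Case $t>C_0q$.* Here $\lambda\ge7/8$ and $t/4\le I(t)\le t/2$. Take the second choice of $L$. Since $\Delta\le CF$, (18) gives $\mathbb E[\phi\delta^2]\le C\,\mathbb E[\phi(t+T)]$, uniformly in $\iota$.

Insert this in (19) and let $\iota\to0$, so that $\phi\to(T/t)^p$. Lemma 3, applied at $t$ and at $t+2$, yields
$$\mathbb E[(T/t)^p\sqrt g\,\Delta;\,T<t]\le C\sqrt q\,E.$$
On $\{t/2\le T<t\}$ we have $(T/t)^p\ge\sqrt g$, because $\log y\ge2(y-1)$ on $[1/2,1]$. On $\{T<t/2\}$ we have $g\Delta\le Cte^{-7t/8}\le CE$. Hence $\mathbb E[g\Delta;T<t]\le C\sqrt q\,E$.

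The last term in Lemma 4 is at most $4e^{-5I(t)/4}\le CE$. We conclude that $\mathbb P(T\ge t)\le C\sqrt q\,E/t$. □

### 4.5. Proof of Theorem 1

We may assume $t\le3n$. Put $u=t-q$. If $u<8\sqrt t$, then $\sqrt t\le\sqrt q+8$. In that case $\bar F_q(t)\ge c$ and $u_+^2/n\le192$, so (3) holds for large $C$.

Assume $u\ge8\sqrt t$, and put
$$v=t/u,\qquad t_0=t-t/\sqrt n-v.$$
Since $t/\sqrt n\le\sqrt{3t}\le u/4$ and $v\le u/64$, we have $t_0\ge q+u/2$. The logarithmic derivative $-(\log f_q)'(s)=(s-q+2)/(2s)$ is at least $1/(4v)$ for $s\ge t_0$. It is at most $2/v$ on $[t_0,t+v]$.

By Lemma 6 and (4), for $s\ge t_0$,
$$\mathbb P(T\ge s)\le Cvf_q(s)\,e^{-cu^2/n},$$
where we used $u\le3n$ to simplify $\Omega$. Markov's inequality and Lemma 1 give
$$\mathbb P(R_n\ge t)\le Cv^{-5}\,\mathbb E(T-t_0)_+^5\le Cvf_q(t_0)\,e^{-cu^2/n}.$$
On the other hand,
$$\bar F_q(t)\ge vf_q(t+v)\ge vf_q(t_0)\,e^{-4-2u/\sqrt n}.$$
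Therefore $\mathbb P(R_n\ge t)\le C\bar F_q(t)\exp(2u/\sqrt n-cu^2/n)$. Halving $c$ and enlarging $C$ absorbs the term $2u/\sqrt n$, which proves (3). □

### 4.6. Proof of Theorem 2

Put $w=1/(1+\rho)$.

(i) Let the coordinates of $Z$ be independent centered Bernoulli$(1/4)$ variables, with variance $\sigma^2=3/16$. Each coordinate $\zeta$ satisfies $\zeta^2=\sigma^2+\zeta/2$. If the first coordinate of $\bar Z_n$ equals $u$, then
$$R_n(\rho)\ge nr(u),\qquad r(u)=\frac{u^2}{\sigma^2+wu/2}.$$
Along attainable values $u_n\to u$, this event has probability $e^{-nD(u)+o(n)}$, where $D$ is the Bernoulli relative entropy. Also $\bar F_q(nr(u_n))=e^{-nr(u)/2+o(n)}$. Taylor's formula gives
$$D(u)=\frac{u^2}{2\sigma^2}-\frac{u^3}{12\sigma^4}+O(u^4),\qquad\frac{r(u)}2-D(u)=\Big(\frac13-w\Big)\frac{u^3}{4\sigma^4}+O(u^4).$$
If $w\ne1/3$, the last quantity is positive for small $u$ of a suitable sign. The ratio of the tails then grows exponentially in $n$.

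(ii) Fix $\nu>0$ and an integer $K>\nu$, and let $n=Kq$ and $\pi=\nu/n$. Let $J$ take each of the values $1,\dots,q$ with probability $\pi$, and the value $0$ otherwise. With $e_1,\dots,e_q$ the canonical basis and $e_0=0$, put $Z=\pi^{-1/2}(e_J-\pi\mathbf 1)$. Then $0\prec S^2\preceq I_q$.

Let $N_j$ count the observations with $J=j$. Put $f_j=(N_j-\nu)/(N_j+\rho\nu)$ and $\bar f=\pi\sum_{j=1}^qf_j$. In the formula
$$wR_n(\rho)=\max_\theta\Big\{\sum_i\big(2\theta'Z_i-(\theta'Z_i)^2\big)-n\rho\,\theta'S^2\theta\Big\},$$
choose $\theta=\sqrt\pi f$. This gives
$$wR_n(\rho)\ge\sum_{j=1}^q\frac{(N_j-\nu)^2}{N_j+\rho\nu}+2\bar f\sum_{j=1}^qf_jN_j-n\bar f^2 .$$
We have $|f_j|\le b:=\max(1,1/\rho)$ and $|\bar f|\le b\nu/K$. As $q\to\infty$, pairs of counts converge, with all their moments, to independent copies of a Poisson variable $N$ of mean $\nu$. Hence
$$\frac{wR_n(\rho)}q\ge\mathbb E\frac{(N-\nu)^2}{N+\rho\nu}-\frac{3b^2\nu^2}K-o_{\mathbb P}(1).$$
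Apply $(1+x)^{-1}\ge1-x+x^2-x^3$ with $x=w(N-\nu)/\nu>-1$. The central moments of $N$ of orders 2 to 5 are $\nu$, $\nu$, $3\nu^2+\nu$ and $10\nu^2+\nu$. Therefore
$$\mathbb E\frac{(N-\nu)^2}{N+\rho\nu}\ge w\Big(1+\frac{w(3w-1)}\nu-O(\nu^{-2})\Big).$$
When $\rho<2$ we have $w>1/3$, so the right side exceeds $w$ for large $\nu$. Fix such a $\nu$, and then take $K$ large. □
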